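# Strong Convergence and a Sharp Worst-Case Count of Large Gradients for a Three-Dimensional Subspace Conjugate Gradient Algorithm on Bounded Level Sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** Huo, Yang, Wang and Yao proved that their three-dimensional subspace conjugate gradient algorithm (TSCG) satisfies $\liminf\|g_k\|=0$ when the gradient is Lipschitz continuous on a bounded level set. Under the same assumptions, we show that only $O(\varepsilon^{-2}\ln(1/\varepsilon))$ iterates of the entire infinite sequence have $\|g_k\|\ge\varepsilon$. In dimension $n\ge3$, this order is optimal in the worst case over objectives, averaging weights and admissible step sizes. The conclusion $\lim\|g_k\|=0$ needs only a continuously differentiable objective with a bounded level set. It also holds for a reduced algorithm with one threshold in place of four, which keeps an $O(\varepsilon^{-2})$ iteration complexity for Lipschitz gradients. Finally, let the line search cap each increase of the objective by a nonincreasing sequence $\omega_k\to0$. For locally Lipschitz gradients and bounded level sets, every run of TSCG has $g_k\to0$ if and only if $n\le2$ or $\omega_k=O(1/k)$.

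**Keywords:** conjugate gradient method; subspace minimization; non-monotone line search; strong convergence; worst-case complexity

## 1. Introduction

Conjugate gradient methods store only a few vectors, which makes them a standard tool for large instances of
$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$
where $f$ is continuously differentiable. They generate $x_{k+1}=x_k+\alpha_kd_k$, starting with $d_0=-g_0$. We write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The classical directions are $d_{k+1}=-g_{k+1}+\beta_kd_k$, for example with the Hestenes–Stiefel (HS) parameter $\beta_k=g_{k+1}^Ty_k/d_k^Ty_k$ [1].

For the step size, Zhang and Hager [2] compared the new function value with an average $C_k$ defined by
$$C_0=f_0,\quad Q_0=1,\quad Q_{k+1}=t_kQ_k+1,\quad C_{k+1}=\frac{t_kQ_kC_k+f_{k+1}}{Q_{k+1}},\quad t_k\in[0,1].\tag{2}$$
Liu and Liu [3] also capped the increase allowed in one step. With $0<\delta<\sigma<1$, their conditions are
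$$f_{k+1}\le f_k+\eta_k+\delta g_k^Ts_k,\qquad \eta_k=\min\{\omega_k,\,C_k-f_k\},\tag{3}$$
$$g_{k+1}^Ts_k\ge\sigma g_k^Ts_k,\tag{4}$$
where $\omega_0=0$ and, with $\lg=\log_{10}$,
$$\omega_k=\frac1{k\lg(k/n+12)},\qquad k\ge1.\tag{5}$$
This cap is not summable. We allow general caps, always with $\omega_0=0$ and $\omega_k>0$ for $k\ge1$. Monotonicity assumptions on the cap refer to $k\ge1$.

Yuan and Stoer [4] obtained the direction by minimizing a quadratic model over $\mathrm{Span}\{g_{k+1},s_k\}$, and Dai and Kou [5] completed this model with a Barzilai–Borwein estimate. Three-dimensional subspaces were studied by Andrei [6] and Li et al. [7]. Using the vector $y_k^*=g_{k+1}-\frac{\|g_{k+1}\|}{\|g_k\|}g_k$ of Wei et al. [8], Huo et al. [9] built the algorithm TSCG on $\mathrm{Span}\{g_{k+1},s_k,y_k^*\}$. Their main theorem states that TSCG with (3)–(5) satisfies $\liminf\|g_k\|=0$ if the gradient is Lipschitz continuous on the bounded level set.

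Stronger conclusions are known under other hypotheses. Zhang and Hager [2] obtained $g_k\to0$ when $\sup t_k<1$. Qian et al. [10] proved convergence of the iterates for Kurdyka–Łojasiewicz functions when the newest value has a weight bounded away from zero. Sun et al. [11] obtained $g_k\to0$ for a subspace method by requiring sufficient decrease of $C_k$ itself, while keeping two-sided curvature tests. Grapiglia and Sachs [12] bounded the first iteration with a small gradient for general non-monotone terms. Mannel [13] removed Lipschitz continuity from the global analysis of a cautious L-BFGS method. These results do not say how often large gradients can return under (3)–(5) with arbitrary weights, or which of the tests in TSCG are needed.

In this paper, we answer these questions for objectives with a bounded level set.

- With the cap (5) and any weights, TSCG satisfies $g_k\to0$ without a Lipschitz assumption (Theorem 1).
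- For Lipschitz gradients and nonincreasing $k\omega_k$, we bound
$$N(\varepsilon)=\#\{k\ge0:\|g_k\|\ge\varepsilon\}.$$
The bound has the exact worst-case order when $n\ge3$ (Theorems 2 and 4). For (5), this order is $\varepsilon^{-2}\ln(1/\varepsilon)$.
- With the cap (5), a reduced algorithm that keeps only the upper curvature test also has $g_k\to0$. Its complexity is $O(\varepsilon^{-2})$ for Lipschitz gradients (Theorem 3). That last test can be dropped for convex functions with Lipschitz gradient, but not in general.
- For locally Lipschitz gradients and nonincreasing caps tending to zero, $g_k\to0$ holds for all runs of TSCG exactly when $n\le2$ or $\omega_k=O(1/k)$ (Theorem 5).

Section 2 describes the directions and step sizes. Section 3 states the algorithms and their descent properties. Section 4 contains the convergence analysis, Section 5 gives the worst-case examples, and Section 6 concludes.

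## 2. Search Direction and Step Size

This section recalls the directions of [9] and derives an angle estimate that needs no lower bound on the curvature.

### 2.1. Direction Choice Model

Put
$$a_k=s_k^Ty_k,\qquad h_k=\frac{a_k}{\|s_k\|^2},\qquad\tau_k=\frac{\|y_k\|^2}{a_k},\qquad c_k=\frac{-g_k^Td_k}{\|g_k\|\|d_k\|}.$$
If $d_k$ is a descent direction, then (4) gives $a_k>0$, so $0<h_k\le\tau_k$. In this subsection we drop the index $k$ and write $g=g_{k+1}$ and $z=y_k^*$. The parameter $\zeta$ may be any number in $[1.2,1.75]$, which covers the adaptive rule of [9]. Both subspace directions have the form
$$d_{k+1}=-VD^{-1}V^Tg.\tag{6}$$

**Situation I: the three-term direction.** For $z\ne0$, let
$$q=\frac{(y^Tz)^2}{a}+\max\Big\{\frac{(y^Tz)^2}{a},\,0.1\|z\|^2\Big\},\qquad w=\zeta\tau\,g^Tz,\qquad K_1=\max\Big\{\tau,\frac{4\tau^2\|z\|^2}{q}\Big\},$$
$$\hat n=\begin{pmatrix}g^Ty\\w\end{pmatrix}^T\begin{pmatrix}a&y^Tz\\y^Tz&q\end{pmatrix}^{-1}\begin{pmatrix}g^Ty\\w\end{pmatrix},\qquad\rho=\zeta\max\{\hat n,K_1\|g\|^2\},$$
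and take
$$V=(g,s,z),\qquad D=\begin{pmatrix}\rho&g^Ty&w\\g^Ty&a&y^Tz\\w&y^Tz&q\end{pmatrix}.\tag{7}$$

**Situation II: the two-term direction.** Take
$$V=(g,s),\qquad D=\begin{pmatrix}\zeta\tau\|g\|^2&g^Ty\\g^Ty&a\end{pmatrix}.\tag{8}$$

**Lemma 1.** *Let $a>0$ and $g\neq0$. In both situations, $D$ is positive definite, $d_{k+1}$ is a descent direction, and $y^Td_{k+1}=-g^Ts$. Moreover,*
$$c_{k+1}^2\ge\frac{h}{928K_1(1+5h)}\ \text{ for (7)},\qquad c_{k+1}^2\ge\frac h{66\tau}\ \text{ for (8)}.$$

**Proof of Lemma 1.** Let $H=VD^{-1}V^T$. Whenever $H\succeq0$ and $g^THg>0$, the inequality $\|Hg\|^2\le\|H\|\,g^THg$ gives
$$c_{k+1}^2\ge\frac{g^THg}{\|g\|^2\|H\|}.\tag{9}$$

**Case I:** $D$ is given by (7). Put $\Lambda=\mathrm{diag}(K_1\|g\|^2,a,q)$. Then
$$\tilde D=\Lambda^{-1/2}D\Lambda^{-1/2}=\begin{pmatrix}\zeta\max\{\nu,1\}&b^T\\b&T\end{pmatrix},\qquad T=\begin{pmatrix}1&t\\t&1\end{pmatrix},\qquad\nu=b^TT^{-1}b.$$
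The definition of $q$ gives $t^2=(y^Tz)^2/(aq)\le1/2$. The definition of $K_1$ gives $b_1^2\le\tau/K_1\le1$ and $b_2^2\le\zeta^2/4\le1$. Hence $\|T^{-1}\|\le4$, $\operatorname{tr}T^{-1}\le4$ and $\nu\le8$.

The Schur complement $S=\zeta\max\{\nu,1\}-\nu$ is at least $0.2\max\{\nu,1\}$. Thus $\tilde D$ is positive definite, and
$$\operatorname{tr}\tilde D\le16,\qquad\operatorname{tr}\tilde D^{-1}=\operatorname{tr}T^{-1}+\frac{1+\|T^{-1}b\|^2}{S}\le4+\frac{1+4\nu}{S}\le29.$$
It follows that $H_0/16\preceq H\preceq29H_0$, where
$$H_0=V\Lambda^{-1}V^T=\frac{gg^T}{K_1\|g\|^2}+\frac{ss^T}a+\frac{zz^T}q.$$
Therefore $g^THg\ge\|g\|^2/(16K_1)$. Since $K_1\ge h$ and $q\ge0.1\|z\|^2$, we also have $\|H\|\le29(2/h+10)$. Now apply (9).

**Case II:** $D$ is given by (8). With $\Lambda=\mathrm{diag}(\tau\|g\|^2,a)$, the matrix $\tilde D$ has diagonal $(\zeta,1)$ and an off-diagonal entry of modulus at most $1$. So it is positive definite, $\operatorname{tr}\tilde D\le3$, and $\operatorname{tr}\tilde D^{-1}\le(\zeta+1)/(\zeta-1)\le11$. As before, $g^THg\ge\|g\|^2/(3\tau)$ and $\|H\|\le22/h$, and (9) applies.

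In both cases the second row of $D$ is $y^TV$. This gives $y^Td_{k+1}=-s^Tg$. $\square$

**Situation III: the fallback directions.** These are $-g$ and the HS direction $d_{k+1}=-g+(g^Ty/a)s$. The latter is used only if
$$h\ge\xi_1,\qquad|g^Ty|\,|g^Ts|\le\xi_4\,a\|g\|^2,\tag{10}$$
where $\xi_1>0$ and $0\le\xi_4<1$. Then $-g^Td_{k+1}\ge(1-\xi_4)\|g\|^2$. Also $\|d_{k+1}\|\le2\|g\|\|y\|\|s\|/a$, because $a\le\|y\|\|s\|$. Thus an HS direction satisfies
$$c_{k+1}\ge\frac{\kappa_Ha_k}{\|y_k\|\|s_k\|},\qquad\kappa_H=\frac{1-\xi_4}2.\tag{11}$$

### 2.2. Step Size

As in the convergence theorem of [9], $\alpha_k$ may be any positive number satisfying (3) and (4), so the initial trial step plays no role. Define
$$r_k=c_k\|g_k\|,\qquad p_k=-g_k^Ts_k=r_k\|s_k\|.$$
Condition (4) gives the first inequality below, and substituting $a_k=h_k\|s_k\|^2$ gives the second:
$$a_k\ge(1-\sigma)r_k\|s_k\|,\qquad p_k\ge(1-\sigma)\frac{r_k^2}{h_k}.\tag{12}$$

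## 3. The Algorithms and Their Descent Properties

### 3.1. The Algorithms

Fix $\xi_1,\xi_2,\xi_3>0$ and $\xi_4\in[0,1)$.

**Algorithm 1 (TSCG [9]).**

1. Choose $x_0$, and set $d_0=-g_0$ and $k=0$.
2. Find $\alpha_k>0$ satisfying (3) and (4), and set $x_{k+1}=x_k+\alpha_kd_k$.
3. Compute $d_{k+1}$ by the first rule that applies.
   - (a) Use (7) if $h_k\ge\xi_1$, $z\ne0$, $K_1\le\xi_2$, $q\ge\xi_1\|z\|^2$ and $\|s_k\|^2\ge\xi_3\|g_{k+1}\|^2$.
   - (b) Use (8) if $h_k\ge\xi_1$ and $\tau_k\le\xi_2$.
   - (c) Use the HS direction if (10) holds.
   - (d) Use $-g_{k+1}$.
4. Choose $t_k\in[0,1]$, update (2), increase $k$ by one and return to step 2.

**Algorithm 2 (reduced TSCG).** Replace step 3 as follows. Use (7) if $z\ne0$ and $K_1\le\xi_2$. Otherwise use (8) if $\tau_k\le\xi_2$. Otherwise use $-g_{k+1}$.

In both algorithms we allow a restart with $-g_{k+1}$ at any time, which covers the restart rules of [9]. We also allow (8) in place of (7), for instance when $g,s,z$ are linearly dependent. A *run* is any sequence generated in this way. We consider infinite runs, with $g_k\ne0$ for all $k$.

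The right side of (3) is misprinted in [9], and we use the intended form. That paper also writes $\eta_k$ for the weight $t_k$. Since our weights are arbitrary, the literal reading $t_k=\eta_k$ is included.

By Lemma 1, whenever either algorithm uses (7) or (8),
$$c_{k+1}^2\ge\kappa h_k,\qquad\|y_k\|^2\le\xi_2a_k,\qquad\text{where }\kappa=\frac1{928\,\xi_2(1+5\xi_2)}.\tag{13}$$

### 3.2. Descent Properties

**Assumption 1.** $f$ is continuously differentiable, and $\Theta=\{x:f(x)\le f_0\}$ is bounded.

**Assumption 2.** $\|\nabla f(x)-\nabla f(x')\|\le L\|x-x'\|$ for all $x,x'\in\Theta$.

Together these are the hypotheses of [9]. Under Assumption 1, put
$$f^*=\min f,\qquad\Delta=f_0-f^*,\qquad R=\operatorname{diam}\Theta,\qquad G=\max_\Theta\|\nabla f\|,\qquad E_k=C_k-f_{k+1}.$$
Note that $1\le Q_k\le k+1$.

**Lemma 2.** *Under Assumption 1, both algorithms are well defined and $f_k\le C_k\le f_0$. Moreover,*
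$$\delta p_k\le E_k\le\Delta,\qquad C_k-C_{k+1}=\frac{E_k}{Q_{k+1}},\qquad\sum_{k\ge0}\frac{E_k}{Q_{k+1}}\le\Delta,\tag{14}$$
$$E_k\ge E_{k-1}-\frac{E_{k-1}}{Q_k}-\omega_k+\delta p_k\qquad(k\ge1).\tag{15}$$

**Proof of Lemma 2.** Suppose that $f_k\le C_k$ and that $d_k$ is a descent direction. An ordinary Wolfe step exists because $f$ is bounded below. It satisfies (3) because $\eta_k\ge0$.

For any admissible step, (3) gives $E_k\ge\delta p_k>0$. By (2),
$$C_{k+1}=C_k-\frac{E_k}{Q_{k+1}},\qquad C_{k+1}-f_{k+1}=E_k-\frac{E_k}{Q_{k+1}}\ge0.$$
The next direction is a descent direction by Section 2.1, so the induction continues and (14) follows. Finally, (3) gives $E_k\ge(C_k-f_k)-\omega_k+\delta p_k$, which is (15). $\square$

The next lemma replaces the uniform direction bounds of [9]. The backward argument in its first case is in the spirit of Property (∗) of Gilbert and Nocedal [14].

**Lemma 3.** *Under Assumption 1, for either algorithm and every $\varepsilon>0$, there is $\pi(\varepsilon)>0$ such that $\|g_k\|\ge\varepsilon$ implies $p_k\ge\pi(\varepsilon)$.*

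**Proof of Lemma 3.** It suffices to find $\bar c=\bar c(\varepsilon)>0$ such that $\|g_k\|\ge\varepsilon$ implies $c_k\ge\bar c$. Indeed, (12) then gives $\|y_k\|\ge(1-\sigma)\bar c\varepsilon$. Uniform continuity of $\nabla f$ on $\Theta$ bounds $\|s_k\|$ away from zero, and $p_k\ge\bar c\varepsilon\|s_k\|$.

**Case I: Algorithm 1.** Let $t=\kappa_H(1-\sigma)\varepsilon/4\le\varepsilon/2$. Choose $\varrho>0$ so that gradients at points of $\Theta$ within distance $\varrho$ differ by at most $t$. Put
$$\bar c=\min\Big\{1,\sqrt{\kappa\xi_1},\frac{\kappa_H\xi_1\varrho}{4G}\Big\}.$$
Suppose that $\|g_k\|\ge\varepsilon$ and $c_k<\bar c$. We show by downward induction that, for $j=k,\dots,0$,
$$c_j<2^{j-k}\bar c,\qquad\|x_j-x_k\|\le(1-2^{j-k})\varrho.\tag{16}$$
This holds for $j=k$. Assume it for $j+1$. Then $c_{j+1}<\min\{1,\sqrt{\kappa\xi_1}\}$, so by (13) the direction $d_{j+1}$ is an HS direction. By (10) and (11),
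$$\|s_j\|\le\frac{2Gc_{j+1}}{\kappa_H\xi_1}<2^{j-k}\varrho.$$
This proves the second part of (16), and it follows that $\|g_j\|\ge\varepsilon/2$ and $\|y_j\|\le t$. By (11) and (12),
$$c_{j+1}\ge\kappa_H(1-\sigma)c_j\frac{\|g_j\|}{\|y_j\|}\ge2c_j,$$
which proves the first part. At $j=0$, (16) contradicts $c_0=1$.

**Case II: Algorithm 2.** We prove by induction that $\|g_k\|\le Mc_k$, where
$$M=\max\Big\{G,\ \frac{4R}{\kappa(1-\sigma)},\ 2R\sqrt{\xi_2/\kappa}\Big\}.$$
This is clear when $d_k=-g_k$. Suppose that it holds at $k$ and that $d_{k+1}$ is a subspace direction. From (12), (13) and $\|s_k\|\le R$,
$$c_{k+1}^2\ge\frac{\kappa(1-\sigma)r_k}R,\qquad c_{k+1}^2\ge\frac{\kappa\|y_k\|^2}{\xi_2R^2}.$$
The first inequality gives $\|g_k\|^2\le Mr_k\le M^2c_{k+1}^2/4$. The second gives $\|y_k\|\le Mc_{k+1}/2$. Hence $\|g_{k+1}\|\le\|g_k\|+\|y_k\|\le Mc_{k+1}$, and we can take $\bar c=\varepsilon/M$. $\square$

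**Lemma 4.** *Let Assumptions 1 and 2 hold, and put $h_{-1}=L$. Algorithm 1 satisfies*
$$p_k\ge\gamma_1\|g_k\|^2,\qquad\gamma_1=\frac{1-\sigma}L\min\Big\{1,\ \kappa\xi_1,\ \frac{\kappa_H^2\xi_1^2}{L^2}\Big\}.\tag{17}$$
*Algorithm 2 satisfies*
$$p_k\ge\gamma_2\frac{h_{k-1}}{h_k}\|g_k\|^2,\qquad\gamma_2=(1-\sigma)\min\{\kappa,1/L\}.\tag{18}$$

**Proof of Lemma 4.** We have $h_k\le L$ for all $k$. In Algorithm 1, (11) and (13) show that $c_k^2$ is at least the minimum in (17). In Algorithm 2, either $c_k^2\ge\kappa h_{k-1}$ or $c_k^2=1\ge h_{k-1}/L$. Insert these bounds in the second inequality of (12). $\square$

## 4. Convergence Analysis

A large decrease pushes $f$ below the average $C_k$. The cap makes the return slow, and the average keeps falling during the return. The following lemma turns this observation into a count. We write $x_+=\max\{x,0\}$.

**Lemma 5.** *Let Assumption 1 hold. For either algorithm, all $u>0$ and $\lambda\ge0$, and all integers $J\ge0$,*
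$$\#\{k\ge J:\delta p_k\ge u\}\le\frac2u\Big(\Delta+\frac{2\lambda\Delta}u+\sum_{k>J}\Big(\omega_k-\frac\lambda{Q_k}\Big)_+\Big).\tag{19}$$
*If the series converges for some $\lambda$, then $E_k\to0$.*

**Proof of Lemma 5.** Let $\chi_k=1$ if $\delta p_k\ge u$, and $\chi_k=0$ otherwise. Put
$$P_k=(E_k-u/2)_+,\qquad I=\{k\ge1:E_{k-1}>u/2\}.$$
Let $e_k=E_{k-1}/Q_k+\omega_k$ for $k\in I$, and $e_k=0$ otherwise. By (14), $P_k\ge u\chi_k/2$. Moreover,
$$P_k-P_{k-1}\ge\frac u2\chi_k-e_k\qquad(k\ge1).\tag{20}$$
For $k\in I$ this follows from (15). For $k\notin I$ it holds because $P_{k-1}=0$.

Sum (20) over $J<k\le K$, and use $P_J\ge u\chi_J/2$. Since
$$P_K+\sum_{k=1}^K\frac{E_{k-1}}{Q_k}\le E_K+C_0-C_K=f_0-f_{K+1}\le\Delta,$$
we obtain
$$\frac u2\sum_{k=J}^K\chi_k\le\Delta+\sum_{k\in I,\,k>J}\omega_k.$$
By (14), $\sum_{k\in I}1/Q_k\le2\Delta/u$. Therefore
$$\sum_{k\in I,\,k>J}\omega_k\le\frac{2\lambda\Delta}u+\sum_{k>J}\Big(\omega_k-\frac\lambda{Q_k}\Big)_+,$$
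which proves (19).

If the series converges, then $\sum e_k<\infty$. By (20), the sequence $P_k+\sum_{j\le k}e_j$ is nondecreasing. It is also bounded, so $P_k$ converges. From (14) and $Q_{k+1}\le k+2$ we get $\liminf E_k=0$, so $P_k\to0$. Thus $\limsup E_k\le u/2$ for every $u>0$. $\square$

**Theorem 1.** *Let Assumption 1 hold, together with one of the following conditions.*

*(a) $\sum_k(\omega_k-\lambda/Q_k)_+<\infty$ for some $\lambda\ge0$. This holds for all weights if $\sup_kk\omega_k<\infty$, and in particular for the cap (5).*

*(b) $\omega_k\to0$, and the set $\{f(x):x\in\Theta,\ \nabla f(x)=0\}$ has empty interior.*

*Then, for every run of Algorithm 1 or 2, the sequence $f_k$ converges and*
$$\lim_{k\to\infty}\|g_k\|=0.$$

**Proof of Theorem 1.** (a) If $k\omega_k\le B$, then $\omega_k\le2B/Q_k$, which justifies the special case. In general, Lemma 5 gives $E_k\to0$. Since $C_k$ converges, so does $f_{k+1}=C_k-E_k$. Also $p_k\to0$ by (14), and Lemma 3 gives $g_k\to0$.

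(b) Suppose that $\liminf f_k<v<\limsup f_k$. There are infinitely many $k$ with $f_k<v\le f_{k+1}$. For these, (3) gives $\delta p_k\le\omega_k$ and $v-\omega_k\le f_k<v$. By Lemma 3, any cluster point of this subsequence is stationary, and its value is $v$. So every such $v$ is a critical value, contrary to (b).

Hence $f_k$ converges, and $\delta p_k\le f_k-f_{k+1}+\omega_k\to0$. Apply Lemma 3 again. $\square$

The use of critical values in part (b) is a familiar device from stochastic approximation; see Benaïm [15].

For $0<\varepsilon<1$, define
$$J=\lceil\varepsilon^{-2}\rceil,\qquad\Psi(\varepsilon)=1+\sum_{k=J}^{2^J}\omega_k.\tag{21}$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $k\omega_k$ be nonincreasing. For every run of Algorithm 1 and every $0<\varepsilon<1$,*
$$N(\varepsilon)\le\Big[2+\frac4{\delta\gamma_1}\Big(1+\Delta+\frac{16\Delta}{\delta\gamma_1}\Big)\Big]\,\varepsilon^{-2}\,\Psi(\varepsilon).$$
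*In particular, for fixed $n$ the cap (5) gives $N(\varepsilon)=O(\varepsilon^{-2}\ln(1/\varepsilon))$ as $\varepsilon\to0$.*

**Proof of Theorem 2.** Take $u=\delta\gamma_1\varepsilon^2$ and $\lambda=2^{J+1}\omega_{2^J}$ in Lemma 5. For $k\ge2^J$ we have $\omega_k\le\lambda/(2k)\le\lambda/Q_k$, so the series in (19) is at most $\Psi$. For $1\le k\le2^J$ we have $\omega_k\ge\lambda/(2k)$, so
$$\Psi\ge\frac\lambda2\ln\frac{2^J}J\ge\frac{\lambda J}8.$$
Using (17) and $1/u\le J/(\delta\gamma_1)$, we obtain
$$N(\varepsilon)\le J+\frac{2J}{\delta\gamma_1}\Big(\Delta+\frac{16\Delta\Psi}{\delta\gamma_1}+\Psi\Big).$$
The bound follows from $J\le2\varepsilon^{-2}$ and $\Psi\ge1$. For (5), comparison with $\int dx/(x\ln x)$ shows that $\Psi$ has the order of $\ln\ln2^J-\ln\ln J$, which is the order of $\ln(1/\varepsilon)$. $\square$

The direction bounds in [9] degenerate as $\xi_1\to0$. We next show that the usual complexity survives without any lower test, because the ratios in (18) telescope. Geometric means are used in a similar way in the analysis of BFGS [16].

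**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $k\omega_k\le B$ for all $k$. Every run of Algorithm 2 satisfies*
$$\min_{0\le k<K}\|g_k\|^2\le\frac{8(\Delta+B)}{\delta\gamma_2K}\qquad(K\ge1).$$

**Proof of Theorem 3.** Let $W=(\Delta+B)/\delta$ and $2^m\le K<2^{m+1}$. By (3), $p_0\le W$, and $\sum_{2^i\le k<2^{i+1}}p_k\le W$ for each $i\ge0$. Apply the arithmetic–geometric mean inequality on each block. Since $\sum_{i<m}i2^i=(m-2)2^m+2$, we get
$$\prod_{k<2^m}p_k\le W\prod_{i<m}\Big(\frac W{2^i}\Big)^{2^i}\le\Big(\frac{4W}{2^m}\Big)^{2^m}.$$
The product of the ratios $h_{k-1}/h_k$ over $k<2^m$ is $L/h_{2^m-1}\ge1$. So by (18) the left side is at least $(\gamma_2\min_{k<K}\|g_k\|^2)^{2^m}$. Take roots and use $2^m>K/2$. $\square$

**Corollary 1.** *Let $f$ be convex with $L$-Lipschitz gradient on $\mathbb R^n$, and let $\Theta$ be bounded. Run Algorithm 2 with no curvature test, that is, with $\xi_2=\infty$. Then Theorems 1 and 3 hold, with $\gamma_2$ computed from $\xi_2=\max\{L,40L^2\}$. If all $t_k=0$, then for $K\ge1$,*
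$$f_K-f^*\le\frac{R^2}{\delta\gamma_2K}.$$
*If in addition $f$ is $\mu$-strongly convex, then $f_K-f^*\le\Delta e^{-2\mu\delta\gamma_2K}$. When (7) is never used, $\gamma_2$ can be replaced by $(1-\sigma)/(66L)$.*

**Proof of Corollary 1.** Cocoercivity of the gradient gives $\|y_k\|^2\le La_k$. Hence $\tau_k\le L$ and $K_1\le\max\{L,40L^2\}$, so the run is also a run with this finite threshold. The last assertion follows by using the second bound of Lemma 1 in Lemma 4.

Let all $t_k=0$, so that $\eta_k=0$. Put $\Gamma_k=f_k-f^*$ and $\theta_k=h_{k-1}/h_k$. Then
$$\Gamma_k-\Gamma_{k+1}\ge\delta\gamma_2\theta_k\|g_k\|^2.$$
Also $\sum_{k<K}\theta_k\ge K$, because $\prod_{k<K}\theta_k\ge1$.

Convexity gives $\Gamma_k\le R\|g_k\|$, so $\Gamma_{k+1}^{-1}-\Gamma_k^{-1}\ge\delta\gamma_2\theta_k/R^2$. Strong convexity gives $\|g_k\|^2\ge2\mu\Gamma_k$, so $\Gamma_{k+1}\le\Gamma_ke^{-2\mu\delta\gamma_2\theta_k}$. Sum the first inequality and multiply the second over $k<K$. $\square$

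## 5. Worst-Case Examples

We now show that the count in Theorem 2 and the condition $\omega_k=O(1/k)$ are sharp. The examples use $t_k=1$ and specially chosen steps satisfying (3) and (4). They concern the class of runs covered by the convergence theorems, and make no claim about a particular line search code.

We use the following form of Whitney's extension theorem (see [17]). Let values $F(x)$ and vectors $G(x)$ be given on a set $X\subset\mathbb R^n$, and suppose that for all $x,x'\in X$,
$$|F(x)-F(x')-G(x')^T(x-x')|\le M\|x-x'\|^2,\qquad\|G(x)-G(x')\|\le M\|x-x'\|.\tag{22}$$
Then $F$ extends to $\mathbb R^n$ with $\nabla F=G$ on $X$ and with an $L_0$-Lipschitz gradient, where $L_0$ depends only on $M$ and $n$.

If $X$ lies in the ball $\|x\|\le\varrho$, we may add $L_0(\|x\|-\varrho)_+^2$ to the extension. The result is coercive, has the same data on $X$, and has a $3L_0$-Lipschitz gradient.

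### 5.1. Realizing a Sequence of Function Values

The digit construction below follows the idea of Whitney's function whose critical values fill an interval [18].

**Lemma 6.** *Let $n\ge3$. There is a constant $A=A(n,\xi_1)>0$ with the following property. Let $0<u\le1/4$, $(v_k)_{k\ge0}\subset[0,1)$ and $\mathcal S\subset\{1,2,\dots\}$. Put $\bar v_k=(v_0+\dots+v_k)/(k+1)$, and suppose that:*

*(i) $v_{k+1}<\min\{v_k+\omega_k/A,\ \bar v_k\}$ for all $k\ge0$;*

*(ii) distinct elements of $\mathcal S$ differ by at least $3$, and for $k\in\mathcal S$ we have $v_k\in u\mathbb Z$ and $v_{k+1}=v_k-u$.*

*Then there are a function $f$ with $\xi_1$-Lipschitz gradient on $\mathbb R^n$ and a run of Algorithm 1 with $t_k=1$ such that $\|g_k\|=3\sqrt u$ for all $k\in\mathcal S$. The quantities $\Delta$ and $R$ are bounded in terms of $n$ and $\xi_1$ only.*

**Proof of Lemma 6.** We work in $\mathbb R^3\subset\mathbb R^n$ and write $\mathbf i$ for the first unit vector.

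**Step 1: an embedding of the values.** Let $\mathbf e_0,\dots,\mathbf e_7$ be the elements of $\{-1,1\}^3$. For $v\in[0,1)$ with base-8 digits $j_1,j_2,\dots$, put
$$Z(v,k)=\sum_{m=1}^k(2/5)^m\mathbf e_{j_m},\qquad0\le k\le\infty.$$
Each coordinate has modulus at most $2/3$.

Consider two such sums $Z=Z(v,k)$ and $Z'=Z(v',k')$, where either $k\ne k'$, or $k=k'=\infty$ and $v\ne v'$. Pad finite sums with zero vectors, and let $m$ be the first position at which they differ. Then $m\le\min\{k,k'\}+1$, and $v,v'$ share their first $m-1$ digits.

At position $m$, some coordinate differs by $2$ if both terms are present, and by $1$ if one sum has ended. Each nonempty tail contributes at most $\frac23(2/5)^m$ to that coordinate. Hence
$$\|Z-Z'\|\ge\tfrac13(2/5)^m,\qquad|v-v'|\le8^{1-m}\le72\|Z-Z'\|^2.\tag{23}$$

**Step 2: the points.** For $k\in\mathcal S$, set
$$z_k=Z(v_k,\infty)+10\,\mathbf i,\qquad z_{k+1}=z_k-\frac{\sqrt u}{60}(1+2^{-k})\,\mathbf i.$$
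We say that these two points belong to the *group* of level $v_k$. For all other indices, set $z_k=Z(v_k,k)$ and call the point *ordinary*. Thus $z_0=0$, and all points lie in the ball of radius $12$. We claim that
$$|v_i-v_j|\le3600\|z_i-z_j\|^2\qquad\text{for all }i,j.\tag{24}$$
There are four cases.

- For two ordinary points, use (23).
- An ordinary point and a group point are at distance at least $8$.
- Within one group, the values are either equal, or differ by $u$ at points at distance at least $\sqrt u/60$.
- For groups of levels $\ell\ne\ell'$, we have $|\ell-\ell'|\ge u$. By (23), the distance is at least $\sqrt{|\ell-\ell'|}/9-\sqrt u/20\ge\sqrt{|\ell-\ell'|}/20$. The values differ by at most $2|\ell-\ell'|$.

Let $\varrho_k$ be the distance from $z_k$ to $\{z_j:z_j\ne z_k\}$. The estimates above, together with the factors $1+2^{-k}$, show that $\varrho_k>0$ for all $k$ and that $\varrho_k\ge\sqrt u/60$ for $k\in\mathcal S$. Two points coincide only when both indices lie in $\mathcal S$ and have the same value.

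**Step 3: the gradients.** Put
$$G_k=-\phi_k\frac{z_{k+1}-z_k}{\|z_{k+1}-z_k\|}.$$
For $k\in\mathcal S$ take $\phi_k=\sqrt u$. Then $G_k=\sqrt u\,\mathbf i$, so coinciding points carry the same data. For $k\notin\mathcal S$, choose $\phi_k>0$ recursively so small that $\phi_k\le\min\{1,\varrho_k\}$, that $\phi_k\le\sigma\phi_{k-1}$ if $k\ge1$, and that
$$v_{k+1}+\phi_k\|z_{k+1}-z_k\|\le\min\{v_k+\omega_k/A,\ \bar v_k\}.\tag{25}$$
This is possible by (i). Inequality (25) also holds for $k\in\mathcal S$, because its left side is then at most $v_k-u+u/40$, and $v_k\le\bar v_k$ by (i).

We also have
$$G_{k+1}^T(z_{k+1}-z_k)\ge\sigma G_k^T(z_{k+1}-z_k).\tag{26}$$
If $k+1\notin\mathcal S$, this follows from $\phi_{k+1}\le\sigma\phi_k$. If $k+1\in\mathcal S$, then $z_k$ is ordinary by (ii), so the left side is positive.

**Step 4: extension and scaling.** Since $\|G_k\|\le60\varrho_k$, inequality (24) gives (22) for the data $(z_k,v_k,G_k)$, with $M=3660$. Let $F$ be the coercive extension described after (22). It satisfies $F(0)<1$ and
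$$F(x)\ge-\|x\|-\tfrac12L_0\|x\|^2+L_0(\|x\|-12)_+^2,$$
where $L_0$ depends only on $n$.

Set $A=30L_0/\xi_1$, $f(x)=AF(3x/A)$ and $x_k=Az_k/3$. The last display gives the bounds on $\Delta$ and $R$. We have $f_k=Av_k$, $C_k=A\bar v_k$ and $g_k=3G_k$, so (25) and (26) give (3) and (4).

The gradient of $f$ is Lipschitz with constant $27L_0/A<\xi_1$. Thus $h_k<\xi_1$ for all $k$, and Algorithm 1 always selects the negative gradient. Since $s_k$ is a positive multiple of $-g_k$, the sequence is a run. $\square$

### 5.2. Sharpness of the Count and of the Cap

**Theorem 4.** *Let $n\ge3$ and let $k\omega_k$ be nonincreasing. There is $c=c(n,\xi_1,\omega_1)>0$ such that, for every $0<\varepsilon<1$, some function $f$ and some run of Algorithm 1 with $t_k=1$ satisfy*
$$N(\varepsilon)\ge c\,\varepsilon^{-2}\,\Psi(\varepsilon).$$
*The function may depend on $\varepsilon$, but its gradient is $\xi_1$-Lipschitz, and $\Delta$ and $R$ are bounded independently of $\varepsilon$.*

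**Proof of Theorem 4.** Take $J$ from (21) and $u=1/(4J)$, so that $3\sqrt u\ge\varepsilon$. Put
$$v_0=\tfrac34,\qquad\ell_i=\tfrac34-2(i+1)u\quad(0\le i<J),\qquad A'=A/2+12\omega_1.$$
Each $\ell_i$ lies in $u\mathbb Z$ and is at least $1/4$. By Lemma 6, it suffices to satisfy (i) and (ii) with $\#\mathcal S\ge J\Psi/(2+2A')$.

**Case I:** $\Psi\le2+2A'$. After $v_0$, list the triples $(\ell_i,\ell_i,\ell_i-u)$ for $i=0,\dots,J-1$, followed by zeros. Let $\mathcal S$ consist of the middle positions of the triples. Then (i) and (ii) hold, and $\#\mathcal S=J$.

**Case II:** $\Psi>2+2A'$. For $0\le i<J$, let $m_i=\lfloor Au/\omega_{2^{i+1}}\rfloor+1$. Fill the positions $2^i\le k<2^{i+1}$ with as many copies as possible of the block
$$\ell_i,\quad\ell_i,\quad\ell_i-u,\quad\ell_i-u+\frac u{m_i},\quad\dots,\quad\ell_i-\frac u{m_i},$$
which has length $m_i+2$. Fill the remaining positions of this range with $\ell_i$, and put $v_k=0$ for $k\ge2^J$. Let $\mathcal S$ consist of the second positions of the blocks. Then (ii) holds.

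Every increase in range $i$ equals $u/m_i<\omega_{2^{i+1}}/A\le\omega_k/A$. Suppose that $2^i\le k+1<2^{i+1}$. Among $v_0,\dots,v_k$, the first $2^i$ values are at least $\ell_i+u$. The others number fewer than $2^i$ and are at least $\ell_i-u$. Hence $\bar v_k>\ell_i\ge v_{k+1}$. Condition (i) is also clear for the final zeros, so it holds throughout.

Put $B_i=2^{i+1}\omega_{2^{i+1}}\le\omega_1$. If $2^{i+2}>J$, then
$$m_i+2\le\frac{A\,2^i}{2JB_i}+3\le\frac{A'2^i}{JB_i},$$
so range $i$ contains at least $JB_i/A'-1$ blocks. Also $B_i\ge\sum_{2^{i+1}\le k<2^{i+2}}\omega_k$. For $0\le i<J$ with $2^{i+2}>J$, these summation ranges cover $[J,2^J]$. Therefore
$$\#\mathcal S\ge\frac{J(\Psi-1)}{A'}-J\ge\frac{J\Psi}{2A'}.\qquad\square$$

Table 1 lists some consequences of Theorems 2 and 4.

**Table 1.** Worst-case order of $N(\varepsilon)$ for Algorithm 1 under Assumptions 1 and 2, for fixed $n\ge3$.

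| Cap $\omega_k$ | Order of $N(\varepsilon)$ |
|---|---|
| $1/k$ | $\varepsilon^{-4}$ |
| $1/(k\ln^p(k+1))$, $0<p<1$ | $\varepsilon^{-4+2p}$ |
| the cap (5) of [3,9] | $\varepsilon^{-2}\ln(1/\varepsilon)$ |
| $1/(k\ln^p(k+1))$, $p>1$ | $\varepsilon^{-2}$ |

**Theorem 5.** *Let $\omega_k$ be nonincreasing with limit $0$. The following statements are equivalent.*

*(a) For every $f:\mathbb R^n\to\mathbb R$ with locally Lipschitz gradient and bounded $\Theta$, every run of Algorithm 1, with any weights, satisfies $g_k\to0$.*

*(b) Either $n\le2$ or $\sup_kk\omega_k<\infty$.*

**Proof of Theorem 5.** If $\sup k\omega_k<\infty$, apply Theorem 1(a). If $n\le2$, the critical values of a function with locally Lipschitz gradient have Lebesgue measure zero. This is Sard's theorem for $n=1$ and the theorem of Bates [19] for $n=2$. So Theorem 1(b) applies.

Conversely, let $n\ge3$ and $\sup k\omega_k=\infty$. We apply Lemma 6 with $u=1/4$. Put $\ell_j=\frac12+2^{-j-2}$, $v_0=7/8$ and $v_1=\ell_0$.

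Suppose that the sequence is defined up to an index $k'$ with $v_{k'}=\ell_j<\bar v_{k'}$. For an integer $K$, let $m=\lfloor A/\omega_K\rfloor+1$. Since $m/K\to0$ along a subsequence, we can choose $K$ with
$$K-m-2\ge k',\qquad\ell_j\,\frac{K-m-1}{K+1}>\ell_{j+1}.$$
Set $v_k=\ell_j$ for $k'<k\le K-m-2$. The mean stays above $\ell_j$ during these steps. Next set $v_{K-m-1}=1/2$ and $v_{K-m}=1/4$, and put $K-m-1$ into $\mathcal S$. Then increase to $v_K=\ell_{j+1}$ in $m$ equal steps.

Each increase is less than $1/m<\omega_K/A\le\omega_k/A$. All values are nonnegative, so the choice of $K$ gives $\bar v_k>\ell_{j+1}$ for $K-m-2\le k\le K$. Thus (i) and (ii) hold, and the construction can be repeated from $K$. The resulting set $\mathcal S$ is infinite, so $\limsup\|g_k\|\ge3/2$. $\square$

### 5.3. The Remaining Curvature Test

The last example uses a mechanism due to Powell [20], developed further by Dai [21] and Diao [22]: in the plane, conjugacy and a vanishing directional derivative determine the next search line. We give a short instance adapted to (3)–(5).

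**Proposition 1.** *Let $n=2$ and $t_k=1$, and use the cap (5). There are a coercive function with Lipschitz gradient and a run of Algorithm 2, with $\xi_2=\infty$ and no restarts, such that $\inf_k\|g_k\|>0$.*

**Proof of Proposition 1.** Let $m_0=2$, $m_1=9$ and $m_{k+2}=-\frac34m_k$. Put $x_0=(2,44)$ and $s_k=-\operatorname{sign}(m_k)(1,m_k)$. The first coordinate of $x_k$ cycles through $2,1,0,1$, and the second is $b_k=\sum_{j\ge k}|m_j|$.

Let $V_k=1$ for even $k$ and $V_k=3$ for odd $k$. Define
$$G_0=\tfrac{21}{19}(1,2),\qquad G_k=V_k(-m_{k-1},1),\quad F_k=V_kb_k\qquad(k\ge1).$$
Then, for all $k\ge0$,
$$G_k^Ts_k<0,\qquad G_{k+1}^Ts_k=0,\qquad(G_{k+1}-G_k)^Ts_{k+1}=0.\tag{27}$$
These relations follow by substitution for $k=0,1,2$, and from $m_{k+2}=-\frac34m_k$ for larger $k$.

Prescribe $f_0=1$, $f_k=\theta F_k$ for $k\ge1$, and $g_k=\theta G_k$ for $k\geq 0$, where $\theta>0$. Then $C_k\ge1/(k+1)$. The numbers $F_{k+1}+|G_k^Ts_k|$ decay geometrically, so (3) holds for all $k$ if $\theta$ is small enough. Condition (4) follows from (27).

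It remains to check (22). The data are bounded, and $x_0$ is at distance at least $2$ from the other points. Points with different first coordinates are at distance at least $1$. If $1\le i<j$ and the first coordinates agree, then $V_i=V_j$, so the first expression in (22) vanishes. Moreover, for an absolute constant $c$,
$$\|G_i-G_j\|\le3(|m_{i-1}|+|m_{j-1}|)\le c|m_i|\le c\|x_i-x_j\|.$$
Hence the data extend to a coercive function with Lipschitz gradient.

The step $s_0$ is a positive multiple of $-g_0$. By Lemma 1 and (27), both $d_{k+1}$ and $s_{k+1}$ are descent directions orthogonal to $y_k\ne0$, so they are positive multiples of each other. The sequence is therefore a run, and $\|g_k\|\ge\theta$ for all $k$. $\square$

## 6. Conclusions and Prospect

For continuously differentiable objectives with a bounded level set, the whole gradient sequence of TSCG tends to zero, whatever the averaging weights. Under the Lipschitz assumption of [9], the total number of iterates with $\|g_k\|\ge\varepsilon$ is $O(\varepsilon^{-2}\ln(1/\varepsilon))$, and this worst-case order is attained for $n\ge3$. The reduced algorithm keeps strong convergence, and for Lipschitz gradients it keeps $O(\varepsilon^{-2})$ complexity, with a single threshold.

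Two questions are not settled here. One is the exact order of $N(\varepsilon)$ for the reduced algorithm. The other is whether a specific step size procedure can avoid the logarithmic factor. The numerical performance of the reduced algorithm also remains to be tested.
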